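# Sorting Frames Can Be the Whole Group on Graphs with No Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Frame Averaging makes a network permutation invariant by averaging it over the node orders that sort an equivariant key. On a graph with no automorphisms a single order suffices in principle, and higher-order Weisfeiler–Leman (WL) colors and substructure counts have been proposed as keys that shrink the frame. We show that in the worst case they gain nothing. For every large power of two $n$ we construct connected, bounded-degree, asymmetric graphs on $n$ nodes that WL of order $\Omega(n)$ cannot distinguish from a Cayley graph. One of them is obtained from that Cayley graph by changing a constant number of edges. On these graphs, sorting by Laplacian eigenprojections, or by WL colors and substructure counts of order up to a small constant times $n$, returns all $n!$ permutations, although a frame of size one is computable in polynomial time. The same holds for keys computed by deterministic networks whose neurons are permuted by $S_n$, at any depth, unless the width is $2^{\Omega(n)}$. The linear order and the exponent of the width are optimal up to constant factors. The results are asymptotic, and the degree is a very large constant.

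## 1 Introduction

A function of a graph should not depend on how its nodes are numbered. Averaging a backbone network $\phi$ over all $n!$ numberings guarantees this, at a prohibitive cost (Murphy et al., 2019). The Frame Averaging (FA) method of Puny et al. (2022) uses instead
$$\langle\phi\rangle_{\mathcal F}(X)=\frac1{|\mathcal F(X)|}\sum_{\pi\in\mathcal F(X)}\phi(\pi\cdot X),\tag{1}$$
where the frame $\mathcal F(X)\subset S_n$ consists of the permutations that sort the nodes by an equivariant key. The sum contains $m_{\mathcal F}=|\mathcal F(X)|/|\mathrm{Aut}(X)|$ different inputs to $\phi$. Puny et al. take their key from the Laplacian eigenspaces. They suggest higher-order WL and substructure counting as ways to improve it (their Section 5.2), and ask how small frames can be found systematically.

Some ties cannot be avoided: on a cycle, every equivariant key is constant. The fair test of a key is therefore an *asymmetric* graph, one with trivial automorphism group, where the best sorting frame has one element. Two kinds of bad example are known. Asymmetric strongly regular graphs tie all their nodes, but against WL of low order. Multipedes resist WL of linear order, but their ties lie inside gadgets of bounded size, which gives a frame of size $2^{\Omega(n)}$.

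We show that both extremes occur together, at bounded degree. There are asymmetric graphs on which WL of linear order ties *all* nodes, so that $m_{\mathcal F}=n!$ and FA is exactly group averaging.

The main idea is to place a linear system over $\mathbb F_2$ on an expanding Cayley graph of a finite 2-group. By expansion, every small part of the system is solvable, so WL cannot see a change of its right-hand side. A 2-group acting on a nonzero $\mathbb F_2$-space fixes a nonzero vector, so the whole system is rigid as soon as it has no nonzero constant solution. That is a condition of constant size, which we can arrange.

We apply the construction to (i) spectral, WL and substructure keys; (ii) keys learned by equivariant networks; and (iii) keys computed after pinning some nodes, for all large $n$. We also show that the choice of frame can change the degree required of a polynomial backbone from $1$ to $\Omega(n)$.

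## 2 Sorting frames on asymmetric graphs

### 2.1 Keys of bounded order

Graphs are simple, have node set $[n]$ and carry no attributes. We identify a graph with its adjacency matrix.

We write $X\equiv_k Y$ if $X$ and $Y$ satisfy the same sentences of first-order logic with counting quantifiers and $k$ variables. The *$k$-type* of a node is the set of formulas of this logic that it satisfies. For $k\ge2$ this is the distinguishing power of $k$-WL (Cai et al., 1992), in the convention of Puny et al., where 2-WL is color refinement.

**Definition 1.** A *key* assigns to each graph $X$ a real matrix $S(X)$ with one row per node, equivariantly under $S_n$.

1. Its *sorting frame* $\mathcal F_S(X)$ is the set of permutations that put the rows in lexicographic order.
2. The key has *order $k$* if any two nodes of a graph that have the same $k$-type receive the same row.

**Theorem 1 (Asymmetric twins of Cayley graphs).** *There are absolute constants $\Delta,C,\varepsilon>0$ with the following property. For every sufficiently large power of two $n$ there are a Cayley graph $Y$ and a family $\mathcal X_n$ of at least $2^{\varepsilon n}$ pairwise non-isomorphic graphs, all connected and $\Delta$-regular on $n$ nodes, such that:*

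1. *Every $X\in\mathcal X_n$ is asymmetric.*
2. *Every $X\in\mathcal X_n$ satisfies $X\equiv_kY$ for all $k\le\varepsilon n$.*
3. *One member of $\mathcal X_n$ differs from $Y$ in at most $C$ edges. This member and $Y$ can be constructed deterministically in time polynomial in $n$.*

All omitted proofs are in Appendix A. Since $Y$ is vertex-transitive, a formula holds either at all of its nodes or at none. By part 2 the same is true in $X$, so all nodes of $X$ have one $k$-type. This gives:

**Corollary 1 (The frame is the whole group).** *If $S$ has order $k\le\varepsilon n$, then $\mathcal F_S(X)=S_n$ and $m_{\mathcal F_S}=n!$ for every $X\in\mathcal X_n$.*

We add three remarks. First, both parameters are extremal: $m_{\mathcal F}$ never exceeds $n!$, and $n$-types separate all nodes of an asymmetric graph. Second, sampling from the frame does not help, since on $\mathcal X_n$ the sampled FA estimator has the same distribution as Monte Carlo group averaging. Third, the graphs themselves are computationally easy. Bounded-degree graphs have a polynomial-time canonical labeling (Babai & Luks, 1983). On asymmetric graphs the canonical label of a node is a key, and its sorting frame $\mathcal F_{\rm can}$ has one element.

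### 2.2 The construction

**Groups.** The first ingredient is a family of expanding 2-groups. Let $e_1,\dots,e_D$ be the standard basis of $\mathbb F_2^D$. The *neighbors* of an element $g$ are the elements $gt_i^{\pm1}$, for the generators $t_i$ below.

**Lemma 1.** *For arbitrarily large multiples $D$ of $100$ there is $\eta>0$ such that every power of two $m\ge2^{D+2}$ is the order of a group $\Gamma$ with generators $t_1,\dots,t_D$ satisfying:*

- **(G1)** *There is a homomorphism $p=(p_1,\dots,p_D):\Gamma\to\mathbb F_2^D$ with $p(t_i)=e_i$, and $t_i^2\ne1$ for all $i$.*
- **(G2)** *For every $j$, the elements $t_i$ with $i\neq j$ generate $\ker p_j$.*
- **(G3)** *Every nonempty $U\subset\Gamma$ with $|U|\le\eta m$ has an element with at most $D/100$ neighbors in $U$.*

*For fixed $D$, the group can be constructed in time polynomial in $m$.*

By (G1), the $2D$ neighbors of an element are distinct.

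**Linear forms.** The second ingredient has constant size. Let $W=\mathbb F_2^{D/2}$.

**Lemma 2.** *For every sufficiently large multiple $D$ of $100$ there is a list of $2D$ linear forms $\ell_1,\ell_1',\dots,\ell_D,\ell_D'\in W^*$ satisfying:*

- **(L1)** *Any $D/25$ entries of the list are linearly independent.*
- **(L2)** *The forms $\ell_i+\ell_i'$ with $5\le i\le D$ span $W^*$.*
- **(L3)** *The identity is the only linear bijection of $W^*$ that permutes the list.*

We fix $D\ge200$ for which both lemmas hold, and fix the forms. Put $Z=\mathbb F_2^D$ and $q=|W|$.

**Graphs.** A *twist* $b$ assigns to every $(g,i)\in\Gamma\times[D]$ an affine function $b_{g,i}:Z\to\mathbb F_2$ that does not depend on the coordinate $z_i$. The graph $X_b$ has node set $\Gamma\times Z\times W$. Each *cell* $\{(g,z)\}\times W$ is a clique. The remaining edges are
$$(g,z,x)\sim(gt_i,\;z+ce_i,\;y),\qquad c=\ell_i(x)+\ell_i'(y)+b_{g,i}(z),\tag{2}$$
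for all $g,i,z,x,y$.

The graph has $n=mq2^D$ nodes and is regular of degree $\Delta=(2D+1)q-1$. It is connected, because the cell $(g,z)$ is adjacent to both $(gt_i,z)$ and $(gt_i,z+e_i)$.

The coordinate $z$ records violations of the equations $\ell_i(x)+\ell_i'(y)=b_{g,i}$. It lets the untwisted graph be vertex-transitive even though its equations will have no nonzero solution.

**Proposition 1.** *The untwisted graph $Y=X_0$ is a Cayley graph.*

**Proposition 2.** *For every twist $b$ and every $k\le\eta m/2$, we have $X_b\equiv_kY$.*

**Rigidity.** For $u:\Gamma\to W$ define
$$(\partial u)(g,i)=\ell_i(u(g))+\ell_i'(u(gt_i)),\qquad g\in\Gamma,\quad5\le i\le D.$$

**Lemma 3.** *The linear map $\partial$ is injective.*

*Proof.* The map commutes with left translation by $\Gamma$, so $\Gamma$ acts on its kernel. Every orbit other than a fixed point has even size. A nonzero kernel has even size and contains the fixed point $0$, so it contains a second fixed point. This is a constant function $u\equiv v\ne0$ with $(\ell_i+\ell_i')(v)=0$ for all $i\ge5$, contradicting (L2). ∎

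The generators $t_1,\dots,t_4$ were not used in $\partial$, and we place the twists on them. Choose $2D$ distinct elements $g_{j,c}\in\Gamma$, for $j\in[D]$ and $c\in\mathbb F_2$, with $p_j(g_{j,c})=c$. For a function $\beta:\Gamma\to\mathbb F_2$, let $X^\beta$ be the graph of the twist
$$b_{g_{j,c},1}(z)=z_j\ \ (j\ne1),\qquad b_{g_{1,c},2}(z)=z_1,\qquad b_{1_\Gamma,3}=1,\qquad b_{g,4}=\beta(g),\tag{3}$$
with all other $b_{g,i}$ equal to zero.

**Proposition 3.** *If $f:X^\beta\to X^{\beta'}$ is an isomorphism, then $f$ is the identity and $\beta=\beta'$.*

Theorem 1 follows from the three propositions, with $\mathcal X_n=\{X^\beta\}$ and $\varepsilon=\eta/(q2^{D+1})$. The family has $2^m\ge2^{\varepsilon n}$ members. For $\beta=0$ only $2D+1$ pairs $(g,i)$ are twisted, and each carries $2^Dq^2$ edges, which gives part 3.

### 2.3 Expressive power

Puny et al. prove that FA with a universal backbone is universal, and ask how the choice of frame affects learning. On $\mathcal X_n$ the choice determines how complex a polynomial backbone must be.

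**Theorem 2 (Backbone degree).** *Suppose $\mathcal F(X)=S_n$ for all $X\in\mathcal X_n$, as in Corollary 1. If $\phi$ is a polynomial of degree at most $\varepsilon n/2$ in the adjacency entries, then $\langle\phi\rangle_{\mathcal F}$ is constant on $\mathcal X_n$. In contrast, there is a linear $\phi$ for which $\langle\phi\rangle_{\mathcal F_{\rm can}}$ is injective on $\mathcal X_n$.*

## 3 Frame instances

### 3.1 Spectral, WL and substructure keys

**Key.** The columns of the key of Puny et al. are the diagonals of the orthogonal projections onto the Laplacian eigenspaces. Their proposed refinements are $k$-WL node colors, which have order $k$, and counts of rooted subgraphs (Bouritsas et al., 2020). The following facts are standard; see Fürer (2010) for spectral invariants.

**Proposition 4.** *The Laplacian key has order $3$. Counts of rooted subgraphs on at most $k$ nodes, induced or not, have order $k$.*

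**Frame size.** Concatenating keys of order at most $k$ gives a key of order $k$. So Corollary 1 applies even if we sort by all these features at once, with every pattern on up to $\varepsilon n$ nodes.

### 3.2 Learned keys

**Key.** One may also learn the key, in the spirit of Kaba et al. (2023). By an *equivariant network* we mean a composition of layers $\mathbb R^{I_0}\to\dots\to\mathbb R^{I_L}$, where $S_n$ permutes each finite set $I_l$ of neurons, $I_0=[n]^2$ and $I_L=[n]\times[d]$. Each layer is an equivariant affine map followed by an activation at each neuron. The activation is an arbitrary function $\mathbb R\to\mathbb R$ that depends only on the orbit of the neuron. The *width* is $\max_l|I_l|$. This class contains the tensor networks of Maron et al. (2019).

**Frame size.** Exponential width is both necessary and sufficient.

**Theorem 3 (Width of learned keys).**

1. *Let $n$ be a sufficiently large power of two. If $S$ is computed by an equivariant network of width less than $2^{\varepsilon n/3}$, with any depth and weights, then $\mathcal F_S(X)=S_n$ for every $X\in\mathcal X_n$.*
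2. *For fixed $\Delta$ and every $n$, some equivariant network of width $2^{O(n)}$ has a sorting frame of size one on every connected asymmetric $n$-node graph of maximum degree at most $\Delta$.*

### 3.3 Keys with pinned nodes

**Key.** A common way to break ties is to *pin* $t$ nodes, giving each its own color, and then compute a key of the colored graph. The frame is the union of the resulting sets of sorting permutations over an equivariant collection of pin choices.

**Frame size.** Disjoint unions of our graphs handle such frames, and also remove the restriction on $n$.

**Corollary 2.** *There is an absolute constant $C'$ with the following property. Let $k\ge2$, $t\ge0$ and $r=\lceil n-C'(t+1)(k+\log_2n)\rceil>0$. Then there is an asymmetric $n$-node graph of maximum degree at most $\Delta$, not necessarily connected, in which at least $r$ nodes share one $k$-type after any $t$ nodes are pinned. On this graph, every frame obtained from $t$ pins and a key of order $k$ has $m_{\mathcal F}\ge r!$.*

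## 4 Previous works

**Frames for permutations.** Puny et al. (2022) introduced FA and the count $m_{\mathcal F}$. Lin et al. (2024) and Ma et al. (2024) relate smallest frames to canonical forms. Dym et al. (2024) show that, for point clouds in dimension at least two, an unweighted permutation frame that preserves continuity must be the whole group. Their obstruction is topological and does not apply to discrete graphs. Kim et al. (2023) feed random noise to the network that produces the order. Our bounds do not cover such randomized keys.

**Lower bounds for WL.** Encoding linear equations over $\mathbb F_2$ in graphs is due to Cai, Fürer and Immerman (1992). The closest result to Theorem 1 is that of Fuhlbrück et al. (2020), who use such graphs to show that WL cannot recognize vertex-transitivity. Their result covers every $n$ divisible by $16$ when $k=o(\sqrt n)$, and over expander templates the method reaches linear $k$. These graphs retain a large automorphism group. They also show that bounded-order WL does recognize vertex-transitivity when $n$ is prime, so Theorem 1 cannot hold for all $n$.

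Asymmetric hard instances begin with the multipedes of Gurevich & Shelah (1996), developed further by Neuen & Schweitzer (2018) and Dawar & Khan (2018). These constructions are random, and the ties they establish lie within bounded gadgets. Asymmetric strongly regular graphs already make the Laplacian key constant. A recent preprint (arXiv:2612.24914) constructs families of them that are indistinguishable up to order $(\frac14-o(1))\log_2n$. To our knowledge, no earlier asymmetric graphs were known to have a single node type at linear order.

**Tools.** Our linear system is a Tanner code (Tanner, 1981; Sipser & Spielman, 1996) on a Cayley graph, as in the symmetric codes of Kaufman & Wigderson (2010). The closure strategy in Proposition 2 follows the multipede literature. The fixed-point fact in Lemma 3 is classical. Part 1 of Theorem 3 combines Theorem 1 with the support argument for symmetric circuits of Anderson & Dawar (2017) and Dawar & Wilsenach (2020).

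## 5 Conclusions

Changing a constant number of edges can remove every symmetry of a Cayley graph without WL of linear order detecting the change. As a result, sorting frames built from the usual graph features, or from deterministic equivariant networks of subexponential width, are in the worst case no better than group averaging, even on asymmetric inputs of bounded degree.

This is a worst-case statement. Our $\Delta$ and $1/\varepsilon$ are enormous, and the result does not contradict the gains measured on small graphs. Several questions remain. What is the smallest possible degree? Can $Y$ be taken arc-transitive? Can the asymmetric twin be made far, in edit distance, from every vertex-transitive graph?

## A Proofs

We use three published results.

**The bijective pebble game** (Hella, 1996). A position of the $k$-pebble game on two $n$-node graphs is a set of at most $k$ pairs of nodes, one from each graph. In each round Spoiler discards pairs so that at most $k-1$ remain. Duplicator then names a bijection $f$ between the node sets, and Spoiler adds a pair $(v,f(v))$. Duplicator wins if every position is a partial isomorphism. A position is winning for Duplicator exactly when its two tuples satisfy the same $k$-variable counting formulas. In particular, the empty position is winning exactly when the graphs are $\equiv_k$-equivalent.

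**Expansion** (Kazhdan and Margulis; see Lubotzky, 1994, Chapters 3–4). The group $\Lambda=\ker(\mathrm{SL}_3(\mathbb Z)\to\mathrm{SL}_3(\mathbb Z/2))$ has property (T). Hence there are a finite symmetric generating set containing $1$ and a number $\rho<1$ such that, in every finite quotient of $\Lambda$, averaging over these generators has norm at most $\rho$ on functions of mean zero.

**Subgroups of small index** (Dixon & Mortimer, 1996, Theorem 5.2A). For large $n$ and $1\le s\le n/4$, a subgroup of $A_n$ of index less than $\binom ns$ contains the pointwise stabilizer in $A_n$ of some set of fewer than $s$ points.

### A.1 Proof of Lemma 1

Choose $L$ with $\rho^L\le1/400$. List all words of length $L$ in the generators of $\Lambda$, each repeated the same number of times and at least twice. Call this list $\lambda_1,\dots,\lambda_D$. It generates $\Lambda$, and $D$ can be an arbitrarily large multiple of $100$.

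For a quotient $Q$ of $\Lambda$ that is a finite 2-group, let
$$\Gamma(Q)=\langle t_1,\dots,t_D\rangle\le\mathbb F_2^D\times\mathbb Z/4\times Q,\qquad t_i=(e_i,1,\lambda_i).$$
This is a 2-group that projects onto $Q$, and it satisfies (G1).

*Property (G2).* Let $\Gamma_j=\langle t_i:i\ne j\rangle$. Every word is listed at least twice, so $\Gamma_j$ and $\Gamma=\Gamma(Q)$ have the same projection to $\mathbb Z/4\times Q$. The square of an element depends only on this projection. Hence $\Gamma_j$ contains the normal subgroup generated by all squares in $\Gamma$. The quotient by that subgroup is elementary abelian and generated by the $t_i$, so $\Gamma_j$ has index at most $2$. It lies in $\ker p_j$, which has index $2$, so the two are equal.

*Property (G3).* Put $\eta=1/(400\cdot2^{D+2})$. If $|U|\le\eta|\Gamma|$, then the projection $B$ of $U$ to $Q$ has $|B|\le|Q|/400$. Splitting the indicator of $B$ into its mean and a mean-zero part gives
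$$\#\{(h,i):h\in B,\ h\lambda_i\in B\}\le D\Big(\frac{|B|^2}{|Q|}+\frac{|B|}{400}\Big)\le\frac{D|B|}{200}.$$
The same count holds with $\lambda_i^{-1}$. So for some $h\in B$, at most $D/100$ of the $2D$ products $h\lambda_i^{\pm1}$ lie in $B$. Any element of $U$ above $h$ has at most $D/100$ neighbors in $U$.

*Orders.* The image of $\Lambda$ in $\mathrm{SL}_3(\mathbb Z/2^a)$ is a 2-group. Its order tends to infinity with $a$ and grows by a bounded factor at each step. Take the first such image $Q$ with $|Q|\ge m$.

The subgroup $K=\Gamma(Q)\cap(0\times0\times Q)$ is normal in $\Gamma(Q)$ and has index at most $2^{D+2}\le m$. A nontrivial normal subgroup of a 2-group contains a central involution. Factoring out such involutions one at a time gives $N\le K$, normal of index $m$ in $\Gamma(Q)$. Since $\Gamma(Q)$ projects onto $Q$, the subgroup $N$ is also normal in $Q$, and $\Gamma(Q/N)=\Gamma(Q)/N$ has order $m$. All groups in this procedure have order $O(m)$, so it takes polynomial time. ∎

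### A.2 Proof of Lemma 2

Let $M=2D$, so that $\dim W=M/4$. Choose the entries of the list independently and uniformly, and write them as $\xi_1,\dots,\xi_M$. Let $H$ be the binary entropy function.

Property (L1) fails only if some nonempty set of at most $M/50$ entries sums to zero. This has probability at most $2^{(H(1/50)-1/4)M}=o(1)$.

Property (L2) fails only if some nonzero vector is annihilated by $D-4$ independent uniform forms. This has probability at most $2^{D/2-(D-4)}=o(1)$.

For (L3), let $E$ be the event that any $0.9M$ entries span $W^*$. It fails with probability at most $2^{(H(0.1)+0.25-0.9)M}=o(1)$.

Suppose $E$ holds and a linear bijection $T\neq\mathrm{id}$ satisfies $T\xi_h=\xi_{\pi(h)}$ for a permutation $\pi$. Then $\pi$ moves more than $M/10$ indices. For each such $\pi$, fix a set $I$ of $M/40$ indices with $\pi(I)\cap I=\emptyset$. It exists because every nontrivial cycle has a subset of this kind containing at least a third of its points.

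Condition on the entries outside $I$. At least $0.95M$ indices $h$ have both $h$ and $\pi(h)$ outside $I$. On $E$ the corresponding entries span, so the conditioned entries determine $T$. They then determine $\xi_h=T^{-1}\xi_{\pi(h)}$ for every $h\in I$. Thus a given $\pi$ occurs together with $E$ with probability at most $2^{-(M/4)(M/40)}$. Since $M!\,2^{-M^2/160}=o(1)$, all three properties hold with positive probability. ∎

### A.3 Proof of Proposition 1

For $v\in W$ define the homomorphism
$$h_v:\Gamma\to Z,\qquad h_v(g)=\sum_ip_i(g)\,(\ell_i+\ell_i')(v)\,e_i.$$
For $(\gamma,w,v)\in\Gamma\times Z\times W$ put
$$f_{\gamma,w,v}(g,z,x)=(\gamma g,\;z+w+h_v(g),\;x+v).$$
This bijection maps cells to cells. Along an edge (2), it increases the difference of the $z$-coordinates by $(\ell_i+\ell_i')(v)e_i$, and it increases $\ell_i(x)+\ell_i'(y)$ by $(\ell_i+\ell_i')(v)$. So it is an automorphism of $X_0$.

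These maps form a group, because
$$f_{\gamma,w,v}\circ f_{\gamma',w',v'}=f_{\gamma\gamma',\;w+w'+h_v(\gamma'),\;v+v'}.$$
The group acts regularly, since $f_{\gamma,w,v}(1,0,0)=(\gamma,w,v)$. A graph with a regular group of automorphisms is a Cayley graph of that group. ∎

### A.4 Proof of Proposition 2

Put $\tau=D/100$. As $D\ge200$, any $3\tau+2$ entries of the list of forms are independent.

**Local isomorphisms.** A *solution on* $U\subset\Gamma$ assigns to each $g\in U$ an affine map
$$u_g:Z\to W,\qquad u_g(z)=u_{g,0}+\sum_{j=1}^Dz_ju_{g,j},$$
such that
$$\ell_j(u_{g,j})=\ell_j'(u_{g,j})=0\qquad(g\in U,\ j\in[D]),\tag{4}$$
$$\ell_i(u_g(z))+\ell_i'(u_{gt_i}(z))=b_{g,i}(z)\qquad(g,gt_i\in U,\ z\in Z).\tag{5}$$
Given a solution, the map
$$(g,z,x)\mapsto(g,z,x+u_g(z))\tag{6}$$
is an isomorphism between the subgraphs of $X_0$ and $X_b$ induced on $U\times Z\times W$. Indeed, it preserves each cell. By (4), $\ell_i'(u_{gt_i}(z+ce_i))$ does not depend on $c$. So by (5), the map adds exactly $b_{g,i}(z)$ to $\ell_i(x)+\ell_i'(y)$ for any two nodes in the cells $(g,z)$ and $(gt_i,z+ce_i)$.

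**Closed sets.** Call $U$ *closed* if no element outside $U$ has more than $2\tau$ neighbors in $U$. Intersections of closed sets are closed, so every $U$ has a smallest closed superset $\overline U$, and $\overline U$ is monotone in $U$. It is reached by adding, one at a time, elements with more than $2\tau$ neighbors in the current set.

We claim that $|\overline U|\le2|U|$ whenever $2|U|\le\eta m$. The empty set is closed, so assume $U\ne\emptyset$. Repeated use of (G3) shows that a set of $s\le\eta m$ elements contains at most $\tau s$ pairs of neighbors. If the process added $|U|$ elements, it would reach a set of size $2|U|$ containing more than $2\tau|U|$ such pairs, which is impossible.

**Extension.** Let $U$ be closed, $U\subset U'$ and $|U'|\le\eta m$. We claim that every solution on $U$ extends to $U'$.

By (G3), we can remove the elements of $U'\setminus U$ one at a time so that each has at most $\tau$ neighbors among those remaining. Assign the maps $u_g$ in the reverse order. When $g$ is reached, at most $2\tau+\tau$ of its neighbors have been assigned.

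Equation (5) can be solved separately for each coefficient $j\in\{0,\dots,D\}$. An assigned neighbor $gt_i$ with $i\ne j$ prescribes $\ell_i(u_{g,j})$, and an assigned neighbor $gt_i^{-1}$ with $i\ne j$ prescribes $\ell_i'(u_{g,j})$. For $j\ge1$, condition (4) prescribes two more values. It also implies the equations with $i=j$, because $b_{g,j}$ and $b_{gt_j^{-1},j}$ do not depend on $z_j$. In total we prescribe the values of at most $3\tau+2$ distinct entries of the list at $u_{g,j}$. These forms are independent, so a suitable $u_{g,j}$ exists.

**Strategy.** Let $P$ be the set of $\Gamma$-coordinates of the pebbled nodes. Duplicator maintains a solution on $\overline P$ whose map (6) contains all pebbled pairs. When Spoiler discards pairs, she restricts the solution to the new closure.

For each $g\in\Gamma$ she then chooses an extension to $\overline{P\cup\{g\}}$, which has at most $2k\le\eta m$ elements. On $\{g\}\times Z\times W$ she plays the map (6) of the extension chosen for $g$. Together these maps form a bijection of the node set. When Spoiler picks a node above $g$, she keeps the extension chosen for $g$. The invariant is preserved, so every position is a partial isomorphism. ∎

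### A.5 Proof of Proposition 3

Let $b$ and $b'$ be the twists (3) for $\beta$ and $\beta'$.

**Step 1: $f$ maps cells to cells.** The edges between two adjacent cells form two disjoint copies of $K_{q/2,q/2}$. The adjacency graph of the cells is bipartite, by the parity of $\sum_ip_i(g)$. So an edge between different cells lies in exactly $q-2$ triangles.

An edge $xx'$ inside a cell lies in $q-2$ triangles within that cell. It lies in further triangles if $\ell_1(x)=\ell_1(x')$ or $\ell_2(x)=\ell_2(x')$. Such edges connect the cell, since $\ker\ell_1+\ker\ell_2=W$. Hence the cells are the connected components formed by the edges that lie in more than $q-2$ triangles, and $f$ respects them.

**Step 2: $f$ is a translation on each cell.** An adjacent cell splits the cell $(g,z)$ into two halves, according to the neighborhoods that its nodes have there. The halves are the level sets of $\ell_i$ if the adjacent cell lies above $gt_i$, and of $\ell_i'$ if it lies above $gt_i^{-1}$. By (L1), these $2D$ splittings are distinct.

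The bijection $W\to W$ that $f$ induces on a cell permutes the splittings. So its composition with any listed form is a listed form plus a constant. The listed forms span $W^*$, so this bijection is affine, and the transpose of its linear part permutes the list. By (L3) it is a translation. We can therefore write
$$f(g,z,x)=\big(\sigma(g,z),\ \zeta(g,z),\ x+u(g,z)\big).$$

**Step 3: the map on cells.** A translation preserves each splitting. So for $z'\in\{z,z+e_i\}$,
$$\sigma(gt_i,z')=\sigma(g,z)\,t_i,\qquad\zeta(gt_i,z')\in\zeta(g,z)+\{0,e_i\}.$$
By connectivity, $\sigma(g,z)=\gamma g$ for a fixed $\gamma\in\Gamma$.

The two choices of $z'$ must give different image cells. Hence $\zeta(g,z+e_i)=\zeta(g,z)+e_i$ for all $g,z,i$, which means that $\zeta(g,z)=z+\alpha(g)$ for some $\alpha:\Gamma\to Z$. Moreover $\alpha_j(gt_i)=\alpha_j(g)$ for $i\ne j$. By (G2), there are $w_j,a_j\in\mathbb F_2$ with
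$$\alpha_j(g)=w_j+a_jp_j(g).$$

**Step 4: the translation is constant.** The cells $(g,z)$ and $(gt_i,z)$ are sent to cells whose $z$-coordinates differ by $a_ie_i$. Comparing rule (2) before and after applying $f$ gives
$$\ell_i(u(g,z))+\ell_i'(u(gt_i,z))=a_i+b_{g,i}(z)+b'_{\gamma g,i}(z+\alpha(g)).$$
For $i\ge5$ both twists vanish, so $(\partial u(\cdot,z))(g,i)=a_i$. The right side depends on neither $g$ nor $z$. Thus all the functions $u(\cdot,z)$, and all their left translates, have the same image under $\partial$. By Lemma 3 they coincide, so $u$ is a constant $v$. We obtain, for all $g,i,z$,
$$b_{g,i}(z)+b'_{\gamma g,i}(z+\alpha(g))=c_i,\qquad\text{where }c_i=a_i+(\ell_i+\ell_i')(v).\tag{7}$$

**Step 5: reading the twist.** For $i=3$, the left side of (7) is $\mathbf 1[g=1]+\mathbf 1[\gamma g=1]$. It vanishes for some $g$, so $c_3=0$. Taking $g=1$ gives $\gamma=1$.

For $i\in\{1,2\}$, an element $g$ different from all $g_{j,c}$ gives $c_i=0$. Taking $g=g_{j,c}$ then gives $\alpha_j(g_{j,c})=0$ for every $j$ and both values of $c$. Hence $w_j=a_j=0$ for all $j$.

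For $i\ge5$, equation (7) now reads $(\ell_i+\ell_i')(v)=0$, so $v=0$ by (L2). Therefore $f$ is the identity, and the case $i=4$ gives $\beta=\beta'$. ∎

### A.6 Proofs of Theorem 2 and Proposition 4

Suppose Duplicator plays $j$ rounds from a winning position that has at least $j$ free pebbles, and Spoiler discards nothing. Her bijections combine into a bijection between the $j$-tuples of the two graphs, under which every extended position is winning. In particular it preserves equalities and adjacencies, including those with the initially pebbled nodes. We call it the *tuple bijection*.

*Theorem 2.* A monomial of degree at most $\varepsilon n/2$ involves $j\le\varepsilon n$ nodes. Its average over $S_n$ is the fraction of injective $j$-tuples that carry a prescribed set of edges. By the tuple bijection, this fraction is the same in $X$ and in $Y$. The first claim follows by linearity. With $\mathcal F_{\rm can}$, the average (1) is the value of $\phi$ at the canonical adjacency matrix. These matrices are distinct for distinct members of $\mathcal X_n$, so a generic linear form separates them. ∎

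*Proposition 4.* The claim about rooted counts follows from the tuple bijection, starting from the two roots.

Let $L$ be the Laplacian. We show by induction on $j$ that $(L^j)_{uv}=(L^j)_{u'v'}$ whenever $\{(u,u'),(v,v')\}$ is winning in the 3-pebble game on two copies of $X$. For $j\le1$ this holds because equality, adjacency and degrees are preserved. For the inductive step, Duplicator's next bijection matches the terms of $\sum_w(L^j)_{uw}L_{wv}$ with those of the corresponding sum for $u',v'$. Every eigenprojection is a polynomial in $L$, so its diagonal is constant on each 3-type. ∎

### A.7 Proof of Theorem 3

**Part 1.** Let $s=\lfloor\varepsilon n/2\rfloor\le n/4$. Call $R\subset[n]$ a *support* of a neuron if $|R|\le s$ and every even permutation that fixes $R$ pointwise also fixes the neuron. For large $n$ the width is less than $2^s\le\binom ns$. So every neuron has a support, by the result on subgroups of small index.

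Write $\nu_i(X)$ for the value of neuron $i$ on input $X$, and consider the $2s$-pebble game on $(Y,X)$.

*Claim.* If $R$ supports $i$, $\pi\in A_n$, and the position $\pi|_R$ is winning, then $\nu_i(Y)=\nu_{\pi i}(X)$.

We use induction on the layer. A support of the input neuron $(u,v)$ must contain $u$ and $v$, so the claim holds for inputs.

For a later neuron $i$, equivariance implies that $i$ and $\pi i$ have the same bias and activation, and that the weights satisfy $\theta_{\pi i,\pi j}=\theta_{i,j}$. Let $K$ be the pointwise stabilizer of $R$ in $A_n$. The weight $\theta_{i,j}$ is constant as $j$ ranges over a $K$-orbit. It therefore suffices to show, for each neuron $j$ of the previous layer, that
$$\sum_{\kappa\in K}\nu_{\kappa j}(Y)=\sum_{\kappa\in K}\nu_{\pi\kappa j}(X).\tag{8}$$

Let $R'$ support $j$, and let the tuple $\bar a$ enumerate $R'\setminus R$. The neuron $\kappa j$ depends only on $\kappa\bar a$. Since $2s\le n-2$, the tuple $\kappa\bar a$ runs uniformly over the injective tuples avoiding $R$. Likewise $\pi\kappa\bar a$ runs uniformly over those avoiding $\pi R$. The tuple bijection from the position $\pi|_R$ matches these two sets of tuples.

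Suppose it matches $\kappa\bar a$ with $\pi\kappa'\bar a$. The even permutation $\pi'=\pi\kappa'\kappa^{-1}$ agrees with the resulting winning position on $R$ and on $\kappa\bar a$. These nodes include the support $\kappa R'$ of $\kappa j$. By induction,
$$\nu_{\kappa j}(Y)=\nu_{\pi'\kappa j}(X)=\nu_{\pi\kappa'j}(X).$$
This proves (8) and the claim.

An output neuron at node $v$ has support $\{v\}$. All nodes of $X$ and $Y$ have the same $2s$-type, so every position $\{(v,v')\}$ is winning. It extends to an even permutation, and the claim shows that row $v'$ of $S(X)$ equals row $v$ of $S(Y)$. Hence all rows of $S(X)$ are equal.

**Part 2.** There are finitely many input graphs, so each layer takes finitely many values. An activation can send these values to rationally independent numbers, after which a sum of neurons determines the multiset of their values (compare Xu et al., 2019). In this way, layers indexed by nodes and pairs of nodes can run color refinement with injective color names. The neuron $(u,v)$ encodes the color of $v$ if $uv$ is an edge and returns zero otherwise. The neuron $u$ encodes the sum of these values together with its own color. The adjacency matrix is copied forward from layer to layer.

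Run one copy of this computation for $2n$ rounds from every initial coloring $c:[n]\to\{0,\dots,\Delta^2+1\}$, supplied through the biases. The group $S_n$ permutes the copies, so the network is equivariant, and its width is $O(n^2(\Delta^2+2)^n)$. The output at $v$ encodes the multiset of final colors of $v$ over all copies.

Let $X$ be connected and asymmetric, and suppose $v$ and $v'$ have the same output. Choose $c$ greedily so that only $v$ has color $0$ and nodes within distance two have different colors. A walk starting at $v$ is determined by its color sequence, so refinement of $c$ separates all nodes.

For some $c'$, the final color of $v'$ in $(X,c')$ equals that of $v$ in $(X,c)$. After $2n$ rounds, refinement is stable on the disjoint union of these two colored graphs. By connectivity, each of the $n$ final colors of $(X,c)$ then occurs in $(X,c')$, necessarily exactly once. By stability, matching equal colors is an automorphism of $X$, and it takes $v$ to $v'$. So $v=v'$, and the sorting frame has one element. ∎

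### A.8 Proof of Corollary 2

Let $N$ be the least power of two to which Theorem 1 applies and for which $\varepsilon N\ge\max(k,\log_2n)$. Then $N=O(k+\log_2n)$, and we choose $C'$ so that $N+7\le C'(k+\log_2n)$. Write $n=aN+n_0$ with $7\le n_0<N+7$.

Since $a\le n\le2^{\varepsilon N}$, we can take the disjoint union of $a$ distinct members of $\mathcal X_N$. Add a tree on $n_0$ nodes that consists of three paths of lengths $1$, $2$ and $n_0-4$ with a common endpoint. The components are asymmetric and pairwise non-isomorphic, so the union is asymmetric.

After $t$ nodes are pinned, the components from $\mathcal X_N$ that contain no pin have at least $n-n_0-tN\ge r$ nodes in total. Take nodes $v$ and $v'$ in such components $X$ and $X'$. Within their components, both have the $k$-type of the nodes of $Y$. So Duplicator wins on $(X,X')$ from $\{(v,v')\}$, and she also wins on $(X',X)$ from the empty position.

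On the union she plays the first game, together with the second if $X\ne X'$, and uses the identity on all other components. This strategy wins and fixes every pin. Hence $v$ and $v'$ have the same $k$-type in the pinned graph.

A key of order $k$ therefore ties at least $r$ nodes, so at least $r!$ permutations sort it. The graph is asymmetric, so $m_{\mathcal F}=|\mathcal F|\ge r!$. ∎
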